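# Approximate Weapon-Target Assignment under Unbounded Delays at a Polylogarithmic Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** In weapon-target assignment, each of $m$ workers (weapons) is sent to one of $\ell$ tasks (targets) so that the expected value left uncompleted is small. Hendrickson et al. gave a decentralized primal-dual method for a regularized relaxation of this problem. Their convergence bound requires bounded delays and simultaneous dual updates, slows in proportion to $m\ell$, and does not cover the rounded assignment. This paper develops a randomized primal-dual algorithm for fixed problem data. It requires only that workers who share a task keep updating and keep hearing from one another. Time is measured in epochs, in each of which every worker updates with fresh information.

Suppose that all success probabilities are at most $\bar p<1$, and allow an additive error of order $e^{-L}$ times the total task value. Then the relaxed problem is solved within a factor $1+\eta$, and the original discrete problem within $(1+\eta)\Gamma(\bar p)$ for an explicit function with $\Gamma(0.7)<1.2$. For unrestricted probabilities, the discrete assignment attains a fraction $0.853-\eta$ of the optimal completed value. Each guarantee holds at termination. The expected number of epochs in which it fails is polylogarithmic in $m$ and $\ell$, and polynomial in $1/\eta$, $L$ and $\Gamma$. For the relaxed problem, it holds at all times after that many epochs.

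## Nomenclature

| Symbol | Meaning |
|---|---|
| $a_{ij}$ | size $-\ln(1-p_{ij})$ of worker $i$ on task $j$ |
| $d$ | largest number of tasks that one worker can perform |
| $f,\ W$ | expected uncompleted value and expected completed value |
| $H,\ U,\ M$ | sums of the dual variables of held, unsettled and all workers |
| $k_n$ | time at which epoch $n$ begins |
| $p_{ij}$ | probability that worker $i$ completes task $j$ if assigned to it |
| $q_j$ | highest closed level of task $j$ |
| $r_{ij}$ | level of worker $i$'s bid on task $j$ |
| $V_j,\ V$ | value of task $j$ and total value of all tasks |
| $\Delta$ | upper bound on the number of workers that can perform one task |
| $\varepsilon,\ \sigma,\ \theta$ | increment, cutoff and threshold function of the algorithm |
| $\mu_i$ | worker $i$'s dual variable |

## I. Introduction

The weapon-target assignment (WTA) problem goes back to Manne [1] and is NP-hard [2]. Exact and heuristic methods for it are surveyed in [3]. When workers must plan for themselves over unreliable links, the questions are how good their assignment is and how much communication it takes.

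Hendrickson, Ganesh, Volle, Buzaud, Brink and Hale [4] relax the problem to a convex program, regularize its Lagrangian with parameters $\alpha$ and $\delta$, and give each worker one primal block and one dual variable. Their main result [4, Theorem 3] bounds the distance to the regularized saddle point. It assumes bounded delays and simultaneous dual updates. Its dual contraction factor is at least $1-4\alpha\delta/(m\ell)$, and it contains a term that does not vanish as dual updates accumulate. The executed assignment is obtained by rounding, and its quality is assessed only numerically.

Other work on asynchronous convex optimization lifts some of these restrictions. Gradient projection converges linearly under bounded delays if its stepsize is small enough [5]. Unbounded delays in the sense of [6] are allowed in [7], under diagonal dominance and agreement on the dual variables. They are also allowed in [8], with convergence to an approximate optimum. Polylogarithmic rates are known for distributed positive linear programming [9]. None of these results controls a discrete assignment.

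For discrete task allocation, consensus-based auctions guarantee one half of the optimal value [10]. The recent WTA method of [11] reaches a local optimum through synchronized consensus phases. The completed value is submodular, so the ratio $1-1/e\approx0.632$ is available centrally [12] and, up to a vanishing error, in synchronous networks [13]. A slightly larger ratio is possible centrally with demand queries [14]. The sequential primal-dual method of Kell and Sun [15], which extends [16], attains the integrality gap of the natural convex relaxation. For WTA that relaxation is the one in [4], and its gap is unbounded as probabilities approach one.

This paper gives one algorithm, which uses no delay bound, clock or coordinated update. For fixed data, and provided that workers who share a task can communicate, Theorem 3 proves the following guarantees:

a) a factor $(1+\eta)\Gamma(\bar p)$ for the cost of the discrete problem, when all probabilities are at most $\bar p<1$;

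b) a factor $1+\eta$ for the cost of the unregularized relaxation, under the same condition;

c) a ratio $0.853-\eta$ for the completed value of the discrete problem, with arbitrary probabilities.

Items a) and b) allow an additive error of order $e^{-L}V$, where $L$ is chosen by the user. In each case the guarantee holds at termination, and the expected number of epochs in which it fails depends only polylogarithmically on $m$ and $\ell$.

Several ingredients are borrowed. The dual bound of Section III is the analogue, for the function $1-e^{-y}$, of the water-filling relaxation that Feng, Hu and Li [17] developed for Nash welfare and scheduling. Their centralized approach, based on the rounding of [18], would be a natural route to similar constants. Certifying a ratio task by task follows [15, 16], and $\Gamma$ is Specht's ratio [19]. The bidding rule draws on the auction algorithm [20] and on deferred acceptance with salaries and cumulative offers [21, 22]. Random proposals are standard in distributed matching [23], and charging auction rounds to price increases appears in [24]. The contribution here is an update law that attains these guarantees from arbitrarily stale information, together with its rate against an adaptive schedule.

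Section II states the problems, and Section III derives the dual bound. Section IV presents the algorithm and its analysis. Section V gives worst-case examples, and Section VI concludes.

## II. Preliminaries and Problem Statement

Task $j\in\{1,\dots,\ell\}$ has value $V_j>0$, and $V=\sum_jV_j$. If worker $i\in\{1,\dots,m\}$ is assigned to task $j$, it succeeds with probability $p_{ij}\in[0,1]$, independently of the other workers. Its *size* on that task is $a_{ij}=-\ln(1-p_{ij})\in[0,\infty]$. With the conventions $e^{-\infty}=0$ and $0\cdot\infty=0$, set

$$
f(\mathbf x)=\sum_{j=1}^{\ell}V_j\exp\Big(-\sum_{i=1}^m a_{ij}x_{ij}\Big),\qquad W(\mathbf x)=V-f(\mathbf x).
$$

The following are Problems 0 and 1 of [4].

**Problem 0 (Discrete problem)** *Minimize $f(\mathbf x)$ over $\mathbf x\in\{0,1\}^{m\ell}$ subject to $\sum_jx_{ij}=1$ for all $i$.* ◊

**Problem 1 (Relaxed problem)** *For $p_{ij}<1$, minimize $f(\mathbf x)$ over $\mathbf x\in[0,1]^{m\ell}$ subject to $\sum_jx_{ij}\le1$ for all $i$.* ◊

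Their optimal costs are $f_0^*$ and $f_1^*$, and $W^*=V-f_0^*$. Each set $J_i=\{j:p_{ij}>0\}$ may be assumed nonempty. Let $d=\max_i|J_i|\le\ell$. Let $\Delta\le m$ be a known upper bound on $\max_j|\{i:p_{ij}>0\}|$. Workers $h$ and $i$ are *neighbors* if $J_h\cap J_i\neq\emptyset$.

## III. Derivation of the Dual Bound

Problem 1 lets a very effective worker nearly complete many tasks at once. The bound below removes this effect by capping the worth of a single worker. For $a\in[0,\infty]$ and $z\ge0$, define

$$
\varphi(a)=1-e^{-a},\qquad c(z)=1-(1+z)e^{-z},\qquad w(a,z)=\int_0^a e^{-\max\{t,z\}}\,dt .
$$

The function $w$ is nonincreasing in $z$, and for $\varepsilon>0$ it satisfies

$$
w(a,0)=\varphi(a),\qquad w(a,z)\le e^{\varepsilon}w(a,z+\varepsilon),\qquad w(a,z)\le\min\{a,1+z\}\,e^{-z}. \tag{1}
$$

Moreover, $w(a,z)=ae^{-z}$ if $a\le z$, and $w(a,z)=\varphi(a)-c(z)$ if $a\ge z$.

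**Lemma 1** *For all $z_1,\dots,z_\ell\ge0$,*

$$
W^*\le\sum_jV_jc(z_j)+\sum_i\max_jV_jw(a_{ij},z_j).
$$

*Proof:* One has $\varphi(a)-w(a,z)=\int_0^{\min\{a,z\}}(e^{-t}-e^{-z})\,dt\le c(z)$. The function $w(\cdot,z)$ is concave and vanishes at zero, so it is subadditive. Any set $S$ of workers therefore satisfies

$$
\varphi\Big(\sum_{i\in S}a_{ij}\Big)\le c(z_j)+\sum_{i\in S}w(a_{ij},z_j).
$$

Apply this to the workers that an optimal assignment sends to $j$, multiply by $V_j$, and sum over $j$. ∎

A *threshold* is a continuous, nondecreasing, unbounded function $\theta$ on $[0,\infty)$ with $0\le\theta(z)\le z$. In the algorithm, a task at level $z$ admits workers until their total size reaches $\theta(z)$. Two thresholds will be used.

For the cost $f$, suppose that $p_{ij}\le\bar p<1$ for all $i,j$, and put

$$
\bar a=-\ln(1-\bar p),\qquad b=\frac{\bar a}{\bar p}-1,\qquad \Gamma=\Gamma(\bar p)=\frac{e^{b}}{1+b},\qquad \theta_f(z)=\max\{0,z-b\}.
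$$

Since $a/(1+a)\le\varphi(a)\le a$, one has $0\le b\le\bar a$ and $1\le\Gamma\le e^{\bar a}$. For $\bar p=0.5,\ 0.7,\ 0.9$, the factor $\Gamma$ is approximately $1.062,\ 1.194,\ 1.857$.

For the completed value $W$, put

$$
\beta=0.1723,\qquad \theta_W(z)=\min\{z,\beta e^z\},
$$

and note that $1/(1+\beta)>0.853$.

**Lemma 2** *Let $z,y'\ge0$, $a\in[0,\infty]$ and $y=y'+a$. Suppose that $y'\le\theta(z)\le y$, and set $\Phi=c(z)+y'e^{-z}+w(a,z)$.*

*(i) If $\theta=\theta_f$, $z\ge b$ and $a\le\bar a$, then $y<z+1$ and $\Phi\le1-e^{-y}/\Gamma$.*

*(ii) If $\theta=\theta_W$, then $\Phi\le(1+\beta)\varphi(y)$.*

*Proof:* See the appendix. ∎

## IV. Decentralized Optimization

This section shows first that the assignment is good whenever little dual weight is unsettled. It then shows that this is the case in all but a few epochs.

### A. Model of Asynchrony

The counter $k\in\{0,1,\dots\}$ is used only in the analysis. Worker $i$ updates at the times in a set $K^i$, and an update at time $k$ produces its state at time $k+1$. The update uses its own current state and the state of each neighbor $h$ from a time $\tau_h^i(k)\le k$. Workers keep the newest information they have received, so $\tau_h^i$ is nondecreasing.

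**Assumption 1 (Total asynchrony)** *Every $K^i$ is infinite, and $\tau_h^i(k)\to\infty$ for all neighbors $h,i$. The schedule at time $k$ may depend on the whole execution before time $k$, including the workers' random draws.* △

Set $k_0=0$. Let $k_{n+1}$ be the first time such that every worker $i$ has made an update at some $k\in[k_n,k_{n+1})$ with $\tau_h^i(k)\ge k_n$ for all its neighbors $h$. The interval $[k_n,k_{n+1})$ is *epoch* $n$. Assumption 1 makes every epoch finite. Under the delay bound $B$ assumed in [4], an epoch lasts fewer than $2B$ steps.

### B. Asynchronous Primal-Dual Algorithm with Unbounded Delays

The workers share a threshold $\theta$, an increment $\varepsilon\in(0,1/11]$ and a cutoff $\sigma\in(0,1)$. Worker $i$ owns a task $j_i$, a dual variable $\mu_i>0$ and a row of nonnegative integers $r_{ij}$. The primal iterate has $x_{ij}=1$ exactly when $j=j_i$, so it is always feasible for Problem 0.

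A positive entry $r_{ij}$ is a *bid* on task $j$, with *level* $r_{ij}$ and size $a_{ij}$. The bids on a task are ranked by decreasing level, with ties broken by worker index. The following terms refer to a given matrix $\mathbf r$.

- Level $s\ge1$ of task $j$ is *closed* if the bids on $j$ of level at least $s$ have total size at least $\theta(s\varepsilon)$. Otherwise it is *open*. Level $0$ is always closed. The closed levels form an interval $\{0,\dots,q_j(\mathbf r)\}$.
- A bid of level $s$ is *rejected* if the bids ranked above it have total size at least $\theta(s\varepsilon)$. Otherwise it is *held*.

The level of a rejected bid is closed. Raising entries of $\mathbf r$ never opens a closed level, and raising other workers' entries never reverses a rejection.

Worker $i$ sends its row and its sizes to its neighbors, and keeps a copy $\mathbf r^i(k)$ of the columns in $J_i$. Rows only increase (Lemma 3), so incoming rows can be merged by entrywise maximum without timestamps.

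For $\mu>0$, let $R_{ij}(\mu)$ be the largest integer $s\ge0$ with $V_jw(a_{ij},s\varepsilon)\ge\mu$, or $0$ if there is none. The tasks that appear available to worker $i$ at time $k$ are

$$
A_i(\mu)=\{j\in J_i:\ R_{ij}(\mu)>q_j(\mathbf r^i(k))\}.
$$

---

**Algorithm 1** Totally Asynchronous Primal-Dual Bidding (worker $i$)

**Step 0:** Set $r_{ij}=0$ for all $j$. Set $\mu_i=\mu_i(0)=\max_jV_jp_{ij}$, and let $j_i$ attain this maximum.

**Step 1:** At the next time $k\in K^i$, go to Step 2 if no bid has been placed yet or if the latest bid is rejected in $\mathbf r^i(k)$. Otherwise repeat Step 1.

**Step 2 (dual update):** While $\mu_i\ge\sigma\mu_i(0)$ and $A_i(\mu_i)=\emptyset$, replace $\mu_i$ by $e^{-\varepsilon}\mu_i$.

**Step 3 (primal update):** If $\mu_i<\sigma\mu_i(0)$, *retire*, which means keeping the present state and continuing only to communicate. Otherwise draw $j$ uniformly from $A_i(\mu_i)$, set $j_i=j$ and $r_{ij}=R_{ij}(\mu_i)$, and return to Step 1.

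---

Steps 2 and 3 are performed within one update, and together they are called an *action*. Write $q_j(k)=q_j(\mathbf r(k))$ for the true matrix $\mathbf r(k)$. A worker is *held* at time $k$ if it has a held bid in $\mathbf r(k)$. It is *unsettled* if it is neither held nor retired. Let $H(k)$, $U(k)$ and $M(k)$ be the sums of $\mu_i(k)$ over held, unsettled and all workers, respectively.

### C. Primal Convergence

The statements of this subsection hold on every execution.

**Lemma 3** *Under Assumption 1, Algorithm 1 has the following properties.*

*(i) Each new bid strictly increases the entry it replaces. If $r_{ij}$ is held, then it is worker $i$'s latest bid, $j_i=j$, and $\mu_i\le V_jw(a_{ij},r_{ij}\varepsilon)$.*

*(ii) $V_jw(a_{ij},q_j(k)\varepsilon)\le e^{2\varepsilon}\mu_i(k)$ for all $i,j,k$.*

*(iii) $M(0)\le\Delta W^*$ and $M(k)\le H(k)+U(k)+\sigma\Delta W^*$.*

*(iv) A worker that is unsettled at time $k_n$ acts in epoch $n$. After at most $m\big(1+d+d\varepsilon^{-1}\ln(1/\sigma)\big)$ epochs, $U=0$ and no worker acts again.*

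*Proof:* (i) By induction on time, all rows and copies are nondecreasing, and whenever worker $i$ acts, all its existing bids are rejected in its copy. Their levels are then closed in that copy, so the new bid exceeds the entry it replaces. This continues the induction. Since $\mathbf r^i(k)\le\mathbf r(k)$, those bids are also rejected in the true matrix. The owner of a held bid has therefore not acted since placing it, and the last claim follows from the definition of $R_{ij}$.

(ii) The claim is trivial for $j\notin J_i$. If $\mu_i(k)=\mu_i(0)$, it follows from $w(a_{ij},z)\le p_{ij}$. Otherwise $A_i(e^\varepsilon\mu_i(k))$ was empty at some earlier action, so $R_{ij}(e^\varepsilon\mu_i(k))\le q_j(k)$. Hence $V_jw(a_{ij},(q_j(k)+1)\varepsilon)<e^\varepsilon\mu_i(k)$, and Eq. (1) applies.

(iii) In the initial assignment, each task receives at most $\Delta$ workers and yields at least the largest $\mu_i(0)$ among them. Thus $M(0)\le\Delta W^*$. Retired workers contribute at most $\sigma M(0)$ to $M(k)$.

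(iv) An unsettled worker that has not acted since $k_n$ does so when it updates with information from time $k_n$ or later. Worker $i$ bids at no more than $1+\varepsilon^{-1}\ln(1/\sigma)$ values of $\mu_i$. By (i), it bids at most once per task at each value, and it retires at most once. This bounds the number of epochs that begin with an unsettled worker. Only unsettled workers act, so once there are none the state is final. ∎

Let $y_j$ be the total size of the held bids on task $j$. Write $y_j=y_j'+a_j^-$, where $a_j^-$ is the size of the lowest-ranked held bid and $y_j'$ is the total size of the others. All three are zero if no bid is held. By Lemma 3(i),

$$
f(\mathbf x(k))\le F(k):=\sum_jV_je^{-y_j(k)},\qquad W(\mathbf x(k))\ge\sum_jV_j\varphi(y_j(k)). \tag{2}
$$

**Lemma 4** *For each task $j$ there are numbers $z_j(k)\in[q_j(k)\varepsilon,(q_j(k)+1)\varepsilon)$, nondecreasing in $k$, such that at every time:*

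*(i) every held bid on $j$ has $r_{ij}\varepsilon\ge z_j$;*

*(ii) $y_j'\le\theta(z_j)\le y_j$;*

*(iii) $\theta(z)>0$ for all $z>z_j$.*

*Proof:* Write $q=q_j$, and let $Y$ be the total size of the bids on $j$ of level greater than $q$. Those bids are held, and $Y<\theta((q+1)\varepsilon)$. Bids of level less than $q$ are rejected. The held bids form an initial segment of the ranking.

Suppose first that $Y\ge\theta(q\varepsilon)$. Then any bid of level $q$ is rejected, so $y_j=Y$. Let $z_j$ be the largest solution of $\theta(z)=Y$. It lies in the stated interval and satisfies (i)–(iii).

Suppose instead that $Y<\theta(q\varepsilon)$, and set $z_j=q\varepsilon$. Since level $q$ is closed, there is a bid of level $q$, and the first such bid is held. The lowest-ranked held bid therefore has level $q$, which gives $y_j'<\theta(z_j)$. If all bids of level $q$ are held, then $y_j\ge\theta(z_j)$ because that level is closed. If not, $y_j$ is the total size ranked above the first rejected one, so again $y_j\ge\theta(z_j)$. Thus (i)–(iii) hold.

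While $q$ is constant, $Y$ is nondecreasing in time and $z_j$ is nondecreasing in $Y$. When $q$ increases, $z_j$ moves to a later interval. ∎

Define $\Phi_j=c(z_j)+y_j'e^{-z_j}+w(a_j^-,z_j)$.

**Theorem 1** *Under Assumption 1, at every time,*

$$
H\le\sum_jV_jy_je^{-z_j},\qquad H+\sum_jV_jc(z_j)\le\sum_jV_j\Phi_j, \tag{3}
$$

$$
W^*\le\sum_jV_j\Phi_j+2.2\,\varepsilon H+1.2\,U+1.2\,\sigma\Delta W^*. \tag{4}
$$

*Proof:* By Lemmas 3(i) and 4(i), a worker held at task $j$ has $\mu_i\le V_jw(a_{ij},z_j)\le V_ja_{ij}e^{-z_j}$. Summing gives Eq. (3). Since $z_j\ge q_j\varepsilon$, Lemmas 1 and 3(ii) give

$$
W^*\le\sum_jV_jc(z_j)+e^{2\varepsilon}M.
$$

Now apply Lemma 3(iii) and Eq. (3), using $e^{2\varepsilon}\le1+2.2\varepsilon\le1.2$ for $\varepsilon\le1/11$. ∎

### D. Dual Convergence

It remains to control $U(k)$. This quantity need not decrease, because a small bid can displace a large one. Its sum over all epochs can nevertheless be bounded.

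Let $q_j(\infty)$ be the final value of $q_j$, and set

$$
Q(k)=\sum_jV_j\sum_{q_j(k)<s\le q_j(\infty)}\varepsilon(1+2s\varepsilon)e^{-s\varepsilon}.
$$

A *scale of range $D$* is a positive nonincreasing process $\Lambda(k)$, determined by the state at time $k$, such that on every execution

$$
M(k)\le\Lambda(k),\qquad Q(k)\le5\Lambda(k),\qquad \Lambda(0)\le e^D\Lambda(k)\qquad\text{for all }k.
$$

An epoch is *exceptional* if it contains a time $k$ with $U(k)>\varepsilon\Lambda(k)$.

**Theorem 2** *Let Assumption 1 hold, and let $\Lambda$ be a scale of range $D$. The expected number of exceptional epochs is at most*

$$
\bar N=\frac{(35+10\ln d)(1+D)}{\varepsilon^2}.
$$

*For every integer $\nu\ge1$, the probability that there are at least $\nu\lceil2\bar N\rceil$ of them is at most $2^{-\nu}$.*

*Proof:* See the appendix. ∎

The proof separates bids into two kinds. A bid placed at a level that is truly open uses up part of that level's capacity. A bid placed at a level that has already closed is likely only when many of the worker's apparent options have disappeared, and the worker learns of this within two epochs.

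### E. Overall Convergence

Theorems 1 and 2 combine to give the main result.

**Theorem 3** *Let Assumption 1 hold, and let $\eta\in(0,1]$ and $L\ge1$.*

*(a) (Problem 0, cost.) Suppose that all $p_{ij}\le\bar p<1$. Take $\theta=\theta_f$, $\varepsilon=\eta/(42\Gamma L)$ and $\sigma=\varepsilon e^{-L}/\Delta$. Then*

$$
f(\mathbf x(k))\le(1+\eta)\,\Gamma\,\big(f_0^*+e^{-L}V\big)
$$

*at all times outside a set of epochs of expected size $O\big(\Gamma^2L^2\eta^{-2}\ln(2d)\,(L+\ln\Delta)\big)$.*

*(b) (Problem 1.) Suppose that all $p_{ij}\le\bar p<1$, and put $N=\lceil6\bar aL/\eta\rceil$. Let each worker run $N$ replicas of itself with sizes $a_{ij}/N$. Use the parameters of (a) for this instance, with $\bar a/N$, $N\Delta$ and $\eta/6$ in place of $\bar a$, $\Delta$ and $\eta$. Let $x_{ij}(k)$ be the fraction of worker $i$'s replicas assigned to task $j$. Then*

$$
f(\mathbf x(k))\le(1+\eta)\big(f_1^*+2e^{-L}V\big)\qquad\text{for all }k\ge k_{n^*},
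$$

*where the random epoch $n^*$ has expectation $O\big(L^2\eta^{-2}\ln(2d)\,(L+\ln(N\Delta))\big)$.*

*(c) (Problem 0, completed value.) Let the $p_{ij}\in[0,1]$ be arbitrary. Take $\theta=\theta_W$, $\varepsilon=\eta/11$ and $\sigma=\varepsilon/\Delta$. Then*

$$
W(\mathbf x(k))\ge(0.853-\eta)\,W^*
$$

*at all times outside a set of epochs of expected size $O\big(\eta^{-2}\ln(2d)\ln(2\Delta)\big)$.*

*The implied constants are absolute. In each case, every execution terminates, and its final iterate satisfies the displayed inequality.*

*Proof:* (a) Define

$$
\Lambda=M+\sum_jV_j(1+q_j\varepsilon)e^{-q_j\varepsilon}+e^{-L}V.
$$

The function $(1+t)e^{-t}$ decreases on $[0,\infty)$. Hence $\Lambda$ is nonincreasing, and

$$
\sum_{s>q}\varepsilon(1+2s\varepsilon)e^{-s\varepsilon}\le2\int_{q\varepsilon}^\infty(1+t)e^{-t}\,dt\le4(1+q\varepsilon)e^{-q\varepsilon}.
$$

Also $e^{-L}V\le\Lambda\le(\Delta+2)V$. Thus $\Lambda$ is a scale of range $L+\ln(\Delta+2)$. By Theorem 2, it suffices to prove the inequality at a time when $U\le\varepsilon\Lambda$.

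Lemma 4(iii) gives $z_j\ge b$. Lemma 2(i) then gives

$$
y_j<z_j+1,\qquad \sum_jV_j\Phi_j\le V-F/\Gamma .
$$

Put $\tilde F=F+e^{-L}V$. Since $ye^{-y}\le L(e^{-y}+e^{-L})$ for all $y\ge0$, one has $\sum_jV_jy_je^{-y_j}\le L\tilde F$. Equation (3) therefore gives $H\le eL\tilde F$.

Next, $y_j\le q_j\varepsilon+1+\varepsilon$ and $e^{1+\varepsilon}\le3$, so

$$
(1+q_j\varepsilon)e^{-q_j\varepsilon}\le3(1+y_j)e^{-y_j}.
$$

Finally, $\sigma\Delta W^*\le\varepsilon\tilde F$. Together with Lemma 3(iii), these estimates give

$$
\Lambda\le U+\big(eL+\varepsilon+3(1+L)+1\big)\tilde F\le U+10L\tilde F.
$$

Hence $U\le\varepsilon\Lambda$ implies $U\le11\varepsilon L\tilde F$. Substituting into Eq. (4), with $W^*=V-f_0^*$, yields

$$
\frac{F}{\Gamma}\le f_0^*+(2.2e+13.2+1.2)\,\varepsilon L\tilde F\le f_0^*+\frac{\eta}{2\Gamma}\tilde F.
$$

Since $\Gamma\ge1$ and $(1-\eta/2)^{-1}\le1+\eta$, it follows that

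$$
F\le\tilde F\le(1+\eta)\Gamma\big(f_0^*+e^{-L}V\big). \tag{5}
$$

Equation (2) completes this part.

(b) The replicas of a worker update when it does and see one another without delay, so the epochs are unchanged. The cost of their discrete assignment is exactly $f(\mathbf x(k))$. Their sizes are at most $a'=\bar a/N\le\eta/(6L)$, and their factor $\Gamma$ is at most $e^{a'}$.

Let $f_N^*$ be the optimal discrete cost of the replicated instance. Take an optimum $\mathbf x^*$ of Problem 1 whose rows sum to one, and put $y_j^*=\sum_ia_{ij}x_{ij}^*$. Sending each replica of $i$ independently to task $j$ with probability $x_{ij}^*$ shows that

$$
f_N^*\le\sum_jV_j\prod_i\big(1-x_{ij}^*\varphi(a_{ij}/N)\big)^N\le\sum_jV_je^{-y_j^*/(1+a')}\le e^{a'L}\big(f_1^*+e^{-L}V\big).
$$

The last step treats the cases $y_j^*\le L$ and $y_j^*>L$ separately.

Let $n^*$ be the first epoch that is not exceptional. It is at most the number of exceptional epochs, which gives the bound on its expectation. For $k\ge k_{n^*}$, Lemma 4 gives

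$$
y_j(k)\ge\theta(z_j(k))\ge\theta(z_j(k_{n^*}))\ge y_j(k_{n^*})-a'.
$$

Thus $F(k)\le e^{a'}F(k_{n^*})$. Applying Eq. (5) to the replicated instance at time $k_{n^*}$ yields

$$
f(\mathbf x(k))\le e^{2a'}(1+\eta/6)\big(f_N^*+e^{-L}V\big)\le e^{2\eta/3}\big(f_1^*+2e^{-L}V\big).
$$

The claim follows because $e^{2\eta/3}\le1+\eta$ on $[0,1]$.

(c) Define $\Lambda=M+W^*$. One has $(1+2t)e^{-t}\le2e^{-t/2}$ for $t\ge0$. Also $\theta_W(z)\ge0.4z$, because $e^z\ge ez$. For $q=q_j(\infty)$, the concavity of $\varphi$ and Lemma 4 give

$$
\sum_{s=1}^{q}\varepsilon(1+2s\varepsilon)e^{-s\varepsilon}\le4\varphi(q\varepsilon/2)\le5\varphi(0.4q\varepsilon)\le5\varphi(y_j(\infty)).
$$

By Eq. (2), $Q\le5W^*$. Thus $\Lambda$ is a scale of range $\ln(1+\Delta)$.

Lemma 2(ii) and Eqs. (2) and (3) give

$$
H\le\sum_jV_j\Phi_j\le(1+\beta)W(\mathbf x(k))\le(1+\beta)W^*.
$$

Hence $\Lambda\le U+(2+\beta+\varepsilon)W^*$, and $U\le\varepsilon\Lambda$ implies $U\le2.5\varepsilon W^*$. At such a time, Eq. (4) gives

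$$
(1-7\varepsilon)W^*\le(1+\beta)W(\mathbf x(k)),
$$

which implies the stated inequality. Theorem 2 bounds the number of the remaining epochs.

In all three cases, Lemma 3(iv) gives termination with $U=0$, so the final iterate satisfies the inequality. ∎

**Remark 1** *Part (b) is the direct counterpart of [4, Theorem 3]. The transient term in that theorem needs on the order of $m\ell/(\alpha\delta)$ simultaneous dual updates to shrink by a constant factor. For fixed $\eta$, $L$ and $\bar p$, part (b) needs $O(\ln(2m)\ln(2\ell))$ epochs in expectation and no simultaneous update. It bounds the cost in Problem 1 itself, rather than the distance to a regularized saddle point, and its dependence on $1/\eta$ is polynomial rather than logarithmic. In (a) and (b), any $L\ge\ln(V/(\eta f^*))$ turns the additive term into a relative error $O(\eta)$, where $f^*$ is the relevant optimum.*

**Remark 2** *In (a) and (c), the exceptional epochs need not be the first ones, and the termination bound of Lemma 3(iv) is only polynomial. An early final answer is possible if the workers share an integer $T$ drawn uniformly from $\{0,\dots,\lceil\bar N/\eta\rceil-1\}$. Under the synchronous schedule each epoch is one step, so $\mathbf x(T)$ meets the guarantee with probability at least $1-\eta$. A synchronizer [25] reproduces these $T$ steps within $O(T)$ epochs of any schedule, at the price of round counters and waiting for neighbors.*

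## V. Worst-Case Examples

The first example shows that convergence in Problem 1 does not by itself give part (c). The other two show that Lemma 1 cannot certify appreciably better constants than those in Theorem 3.

### A. Rounding by Largest Effort

Take one worker and two tasks, with $V_1=1$, $V_2=\xi$, $a_{11}=a$ and $a_{12}=1$. Choose $a$ so large that $ae^{-a/2}<\xi e^{-1/2}$. Then the unique optimum of Problem 1 puts more than half of the effort on task 2. Rounding to the largest effort, as in [4], gives $W\le\xi$, whereas $W^*\ge1-e^{-a}$. The ratio tends to zero with $\xi$.

### B. The Factor $\Gamma$

Take $\ell$ tasks of unit value and $(1+u)\ell$ workers, with $u\in(0,1)$ and all $p_{ij}=\bar p$. Balanced assignments are optimal, so

$$
f_0^*=\ell e^{-\bar a}(1-u\bar p),\qquad f_1^*=\ell e^{-(1+u)\bar a}.
$$

Replacing each maximum by an average shows that the bound of Lemma 1 is at least $\sum_j[c(z_j)+(1+u)w(\bar a,z_j)]$. Each term decreases on $[0,\bar a]$. For $z_j\ge\bar a$, it is the value at $(1+u)\bar a$ of a tangent to $\varphi$. The bound is therefore at least $V-f_1^*$, so it certifies no lower bound on the cost beyond $f_1^*$. As $u$ approaches $1/\bar p-1/\bar a$, the ratio $f_0^*/f_1^*=(1-u\bar p)e^{u\bar a}$ approaches $\Gamma$.

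### C. The Ratio 0.853

Take 100 tasks of unit value, and 53 workers that complete any task with certainty. Give each task $n$ further workers of size $0.53/n$ that can perform only that task. Then $W^*=53+47\varphi(0.53)$.

Put $t=0.53e^{-0.53/n}$, so that $n\,w(0.53/n,z)\ge te^{-z}$. The same averaging and tangent arguments show that the bound of Lemma 1 is at least

$$
\sum_j\big[0.53+0.47c(z_j)+te^{-z_j}\big]\ge53+47\varphi(t/0.47).
$$

For large $n$, $W^*$ is less than $0.8533$ times this quantity.

## VI. Conclusion

A primal-dual bidding rule was shown to solve the relaxed WTA problem to any prescribed accuracy, and the discrete problem within explicit factors, under unbounded delays and without coordinated updates. The cost guarantees require probabilities bounded away from one, while the guarantee on completed value does not. The expected number of epochs in which a guarantee fails grows only polylogarithmically with the numbers of workers and tasks.

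The analysis assumes fixed data, so the loss of a worker requires a restart, and no experiments were performed. Two questions remain open here. One is whether the discrete guarantees can hold at all times after polylogarithmically many epochs without a shared stopping time. The other is whether a stronger dual bound yields better constants at a similar rate.

## Appendix

*Proof of Lemma 2:* (i) Here $\theta(z)=z-b$, so $t=z-y$ lies in $[b-\bar a,b]$. The definition of $b$ gives $1+b-\bar a=(1+b)e^{-\bar a}>0$, and hence $y<z+1$. The function $(1+t)e^{-t}$ is log-concave on that interval and equals $1/\Gamma$ at both ends. By Eq. (1),

$$
\Phi\le c(z)+ye^{-z}=1-(1+t)e^{-t}e^{-y}\le1-e^{-y}/\Gamma.
$$

(ii) The first step is to show that

$$
g(z):=\beta e^z-z+\ln(1+z)\ge\ln(1+\beta)\qquad\text{for all }z\ge0. \tag{6}
$$

This holds at $z=0$, and $g(z)\to\infty$. The derivative $g'(z)=\beta e^z-z/(1+z)$ is strictly convex. It is positive at $0$ and negative at $1$. It is positive at $1.121$, since $\beta e^{1.121}>0.52860$ and $1.121/2.121<0.52853$. The only interior local minimum of $g$ is thus at some $z_1\in(1,1.121)$, where

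$$
g(z_1)=\frac{z_1}{1+z_1}-z_1+\ln(1+z_1).
$$

The right-hand side decreases for $z_1\ge1$ and exceeds $0.1594$ at $1.121$. Since $\ln(1+\beta)<0.1590$, Eq. (6) follows.

Write $\theta=\theta_W(z)$. Suppose that $a\ge z$, so that $\Phi=\varphi(a)+y'e^{-z}$. From $y'\le\beta e^z$ one has $\beta\ge y'e^{-z}$. From $y'\le z$ one has $\varphi(y')\ge y'e^{-y'}\ge y'e^{-z}$. Therefore

$$
(1+\beta)\varphi(y)-\varphi(a)=\beta\varphi(a)+(1+\beta)e^{-a}\varphi(y')\ge y'e^{-z}\big(\varphi(a)+e^{-a}\big)=y'e^{-z},
$$

as required.

Suppose now that $a<z$. Then $\Phi=c(z)+ye^{-z}$ is affine in $y$, and $y\in[\theta,\theta+z]$. Since $\varphi$ is concave, it suffices to check the two endpoints. The endpoint $y=\theta+z$ is the previous case with $y'=\theta$ and $a=z$. At $y=\theta$, if $\theta=z$, then $c(z)+\theta e^{-z}=\varphi(\theta)$. If instead $\theta=\beta e^z$, then Eq. (6) gives $(1+\beta)e^{-\theta}\le(1+z)e^{-z}$, and so

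$$
(1+\beta)\varphi(\theta)\ge c(z)+\beta=c(z)+\theta e^{-z}. \qquad ∎
$$

*Proof of Theorem 2:* Let $\mathcal F_t$ be the history before time $k_t$. Write $\Lambda_n=\Lambda(k_n)$, and define

$$
U_n=\max_{k_n\le k<k_{n+1}}U(k),\qquad Z_n=\sum_{i\text{ acts in epoch }n}\mu_i(k_n).
$$

Suppose that worker $i$ is unsettled at a time $k$ in epoch $n$. If it acts in that epoch, then $\mu_i(k)\le\mu_i(k_n)$, which is counted in $Z_n$. Otherwise it is still unsettled at $k_{n+1}$ with the same dual variable, and it acts in epoch $n+1$ by Lemma 3(iv). Hence

$$
U_n\le Z_n+Z_{n+1}. \tag{7}
$$

Order all actions by time, breaking ties by worker index. Call a bid *timely* if its level is open in the matrix produced by all preceding actions, and *late* otherwise.

Fix $t$. Charge each term $\mu_i(k_n)$ of $\sum_{n\ge t}Z_n$ to worker $i$'s first action in epoch $n$. That action either lowers $\mu_i$ or places a bid with $\mu_i=\mu_i(k_n)$. Over all workers, the distinct values taken by the dual variables from time $k_t$ onward sum to at most

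$$
\frac{M(k_t)}{1-e^{-\varepsilon}}\le\frac{1.1\,\Lambda_t}{\varepsilon}. \tag{8}
$$

The charged actions are bounded in three groups.

*Actions that lower $\mu_i$.* Each value of $\mu_i$ is left at most once, so Eq. (8) bounds their total charge.

*Timely bids.* A worker has at most one bid that is never rejected. Such bids are charged at most $M(k_t)\le0.1\Lambda_t/\varepsilon$ in total.

Any other timely bid on task $j$ has a level $s$ with $q_j(k_t)<s\le q_j(\infty)$. By Lemma 3(i), the timely bids on $j$ at level $s$ come from distinct workers. The level was open just before the last of them, so the others have total size less than $\theta(s\varepsilon)\le s\varepsilon$. Each bid is charged at most $V_jw(a_{ij},s\varepsilon)$. By Eq. (1), the last is charged at most $V_j(1+s\varepsilon)e^{-s\varepsilon}$, and the others together at most $V_js\varepsilon e^{-s\varepsilon}$. Summing over $j$ and $s$ gives at most $Q(k_t)/\varepsilon\le5\Lambda_t/\varepsilon$.

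*Late bids.* For a charged action that does not lower $\mu_i$, let $A$ be the set from which the task is drawn. Let $A^\circ\subseteq A$ consist of the tasks on which the bid would be timely. Whether the action is of this kind, its charge, and both sets are determined before its draw. Conditionally on everything preceding the draw, the bid is late with probability $1-|A^\circ|/|A|$. The number of actions is bounded, so the expected charge of late bids equals the expected sum of the charges weighted by these probabilities.

Fix a worker, a value of its dual variable and a parity of the epoch index. List the corresponding charged bids in order, with sets $A_1,\dots,A_v$ and $A_1^\circ,\dots,A_v^\circ$. If bid $u$ occurs in epoch $n$, then bid $u+1$ occurs in epoch $n+2$ or later. It therefore uses rows from time $k_{n+1}$ or later, and these reflect every action preceding bid $u$. The levels $R_{ij}(\mu_i)$ are the same for both bids, so $A_{u+1}\subseteq A_u^\circ$. On every execution, then,

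$$
\sum_{u=1}^{v}\Big(1-\frac{|A_u^\circ|}{|A_u|}\Big)\le1+\sum_{u=1}^{v-1}\ln\frac{|A_u|}{|A_{u+1}|}\le1+\ln d.
$$

Summing over both parities and using Eq. (8), the expected charge of late bids given $\mathcal F_t$ is at most $2.2(1+\ln d)\Lambda_t/\varepsilon$.

The three groups total at most $(8.4+2.2\ln d)\Lambda_t/\varepsilon$. By Eq. (7),

$$
\mathbb E\Big[\sum_{n\ge t}U_n\,\Big|\,\mathcal F_t\Big]\le G\Lambda_t,\qquad G=\frac{17+5\ln d}{\varepsilon}. \tag{9}
$$

Summation by parts gives

$$
\sum_{n\ge t}\frac{U_n}{\Lambda_n}=\frac1{\Lambda_t}\sum_{n\ge t}U_n+\sum_{u>t}\Big(\frac1{\Lambda_u}-\frac1{\Lambda_{u-1}}\Big)\sum_{n\ge u}U_n.
$$

The coefficient with index $u$ is nonnegative and $\mathcal F_u$-measurable. Applying Eq. (9) to each inner sum, and using $1-\lambda\le\ln(1/\lambda)$, gives

$$
\mathbb E\Big[\sum_{n\ge t}\frac{U_n}{\Lambda_n}\,\Big|\,\mathcal F_t\Big]\le G+G\,\mathbb E\Big[\sum_{u>t}\Big(1-\frac{\Lambda_u}{\Lambda_{u-1}}\Big)\Big|\,\mathcal F_t\Big]\le G(1+D).
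$$

An exceptional epoch $n$ has either $\Lambda_{n+1}<\Lambda_n/2$ or $U_n/\Lambda_n>\varepsilon/2$. The first alternative occurs at most $D/\ln2$ times. Given $\mathcal F_t$, the expected number of exceptional epochs $n\ge t$ is therefore at most

$$
\frac{2G(1+D)}{\varepsilon}+\frac{D}{\ln2}\le\bar N.
$$

Taking $t=0$ proves the first claim.

The bound holds for every fixed $t$, and hence also when $t$ is a stopping time. By Markov's inequality, after any given number of exceptional epochs has ended, the conditional probability of at least $\lceil2\bar N\rceil$ more is at most $1/2$. Induction on $\nu$ proves the second claim. ∎
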